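# A Short Proof of Asymptotic Normality for the Cochran–Mantel–Haenszel Test in Block Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Azriel, Kapelner and Krieger (2025) found the limiting distribution of the Cochran–Mantel–Haenszel statistic under local alternatives in randomized block designs. We give a short elementary proof of their theorem. A coupling removes the treatment effect, and a random pairing inside the blocks turns the numerator of the statistic into a sum of fair signs, one for each discordant pair. The squared denominator becomes the conditional mean of the number of these signs, so a single variance bound controls both parts of the statistic. The proof has no separate cases for small and large blocks, and it places no restriction on the number of blocks or on their even sizes.

## 1 Background

Take a two-arm experiment on $2n$ *subjects*, each of whom yields a zero-or-one *response*. The subjects are known in advance and are divided into *blocks*, and a random half of every block is treated. This is the *blocking design* of Fisher (1925). With one block it is balanced complete randomization, and with $n$ blocks it is *pairwise matching* (Greevy et al., 2004). A standard analysis of the resulting $2\times2$ tables is the test of Cochran (1954) and Mantel and Haenszel (1959), abbreviated CMHT.

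Azriel et al. (2025, Theorem 3.1) proved that the signed CMHT statistic is asymptotically normal under local alternatives, and used this to identify the most powerful block designs. Their proof has three parts. When there are many more than $\sqrt n$ blocks, it applies the Berry–Esseen inequality across blocks. When there are many fewer, it combines a conditional Berry–Esseen inequality, a Stein bound for permutation statistics and a block-by-block replacement argument. Finally, it bounds the variance of the squared denominator by a case analysis over quadruples of subjects. Azriel et al. (2026) extend this last part to more general designs and refer to the earlier paper for normality. Glimm (2026) studies a different model, with a fixed number of strata sampled from a population.

General limit theorems offer other routes to the numerator. For fixed outcomes, Liu and Yang (2020), Tuvaandorj (2024) and Tian et al. (2025) allow arbitrary numbers and sizes of strata, so normality without a restriction on the blocks is not in itself new. Under the null, one could also use the representation of a hypergeometric variable as a sum of independent Bernoulli variables (Kou and Ying, 1996). These routes rest on a substantial auxiliary theorem and still require a separate law of large numbers for the denominator. We use none of them.

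Our argument reduces every block design to pairwise matching, where the CMHT is the test of McNemar (1947) and only the discordant pairs matter. The devices involved are known. Bai (2022) used the fact that a balanced block design is a mixture of matched-pair designs to compare mean squared errors. Inserting random signs into a random permutation is a familiar symmetrization (Dümbgen, 1998; Kim et al., 2022). Writing a $U$-statistic as an average over pairings goes back to Hoeffding (1963), and coupling Bernoulli variables through a common uniform variable is textbook material (Lindvall, 1992). The contribution here is to combine these devices so that the whole theorem follows from the concentration of one count.

Section 2 fixes the model, Section 3 states the theorem and Section 4 concludes. The complete proof is in Appendix A.2.

## 2 Problem Setup

Partition $\{1,\ldots,2n\}$ into blocks $I_1,\ldots,I_B$ of even sizes $m_1,\ldots,m_B\ge2$. The *allocation* $W\in\{-1,+1\}^{2n}$ codes treatment as $+1$ and control as $-1$. Independently in each block, it is uniform over the allocations that treat exactly half of the block.

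Subject $i$ has potential outcomes $Y_{T,i}\sim\text{Bernoulli}(p_{T,i})$ and $Y_{C,i}\sim\text{Bernoulli}(p_{C,i})$. These are independent across subjects and independent of $W$. The observed response $Y_i$ is $Y_{T,i}$ if $W_i=+1$ and $Y_{C,i}$ otherwise. The blocks and the probabilities may all depend on $n$.

Let $\Sigma:=\mathbb E[WW^\top]$ and $Q(y):=y^\top\Sigma y$. The signed CMHT statistic is

$$
\widetilde{MH}=\frac{W^\top Y}{\sqrt{Q(Y)}},
$$

which we set to zero when $Q(Y)=0$. Appendix A.1 checks that this is the usual statistic, and that

$$
Q(y)=\sum_{b=1}^B\frac1{m_b-1}\sum_{i<j;\ i,j\in I_b}(y_i-y_j)^2. \tag{1}
$$

## 3 Main result

Following Azriel et al. (2025), put

$$
\tau_i:=\frac{p_{T,i}-p_{C,i}}2,\qquad v_i:=\frac{p_{T,i}+p_{C,i}}2,\qquad \bar\tau_n:=\frac1{2n}\sum_{i=1}^{2n}\tau_i,
$$

$$
\eta_n:=\frac1{2n}\left(v^\top\Sigma v+\sum_{i=1}^{2n}\frac{p_{T,i}(1-p_{T,i})+p_{C,i}(1-p_{C,i})}2\right). \tag{2}
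$$

Given $W$, the responses $Y_i$ are thus independent $\text{Bernoulli}(v_i+W_i\tau_i)$ variables.

**Theorem 3.1.** *In the model of Section 2, suppose that as $n\to\infty$,*

$$
\sqrt{2n}\,\bar\tau_n\to c,\qquad \frac{\|\tau\|^2}{2n}\to0,\qquad \eta_n\to\eta_\infty>0 .
$$

*Then*

$$
\widetilde{MH}\xrightarrow{d}\mathcal N\!\left(\frac c{\sqrt{\eta_\infty}},\,1\right).
$$

This contains Theorem 3.1 of Azriel et al. (2025), which reaches the same conclusion under three further assumptions:

1. The blocks have equal sizes.
2. The sum in Equation 2, divided by $2n$, is bounded away from zero.
3. Either $B/\sqrt n\to\infty$, or $B/\sqrt n\to0$ and the within-block variances of the $v_i$ are comparable.

The proof, in Appendix A.2, compares $Y$ with a vector $Z$ of responses on which treatment has no effect. Passing from $Z$ to $Y$ only shifts the normalized numerator by $c$, up to negligible errors. We then generate $W$ by pairing the subjects of each block at random and tossing a coin for each pair. If $D$ counts the pairs on which $Z$ is discordant, then

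$$
W^\top Z\ \text{ is a sum of } D \text{ fair signs},\qquad Q(Z)=\mathbb E[D\mid Z],\qquad \operatorname{Var}[D]\le3n .
$$

The last bound yields both the normal limit of the numerator and the constant limit of the denominator.

By the theorem, the power of the two-sided level-$\alpha$ test tends to $\Phi(\mu-z_{1-\alpha/2})+\Phi(-\mu-z_{1-\alpha/2})$, where $\mu=|c|/\sqrt{\eta_\infty}$. This limit increases with $\mu$, and the design enters Equation 2 only through the nonnegative term $v^\top\Sigma v$. The design criterion of Azriel et al. (2025) therefore carries over to the larger class of designs allowed here.

**Remark 3.1.** *Fix the sequence of response probabilities. Among all block designs that meet the assumptions of Theorem 3.1, any design with $v^\top\Sigma v/(2n)\to0$ has the greatest limiting power.*

## 4 Discussion

The original proof is split into regimes because it looks for normality either across the blocks or inside them. Random pairing removes this choice, since every block design is then driven by exactly $n$ independent coins. The block sizes matter only in the bound on $\operatorname{Var}[D]$. There they cancel: in a block of size $m$, each pair has fewer than $m/2$ companions, and its covariance with each is at most $4/m$. The only limit theorems needed are Lévy's continuity theorem, bounded convergence and Slutsky's theorem.

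We have not pursued rates of convergence, which the lemmas of Azriel et al. (2025) provide for the numerator in their two regimes. The pairing also depends on treating exactly half of every block. It would be useful to have an equally short argument for unequal allocation.

## Supporting Information

### A.1 CMHT Statistic Calculation

The diagonal entries of $\Sigma$ are $1$, and entries linking different blocks are $0$. For $i\in I_b$ we have $W_i\sum_{j\in I_b}W_j=0$, so by symmetry the off-diagonal entries within block $b$ are $-1/(m_b-1)$. Expanding the squares in Equation 1 gives exactly these coefficients.

Let $s_b$ be the number of positive responses in block $b$, and let $t_b$ be the number of these in the treatment arm. Then $W^\top Y=\sum_b(2t_b-s_b)$, and Equation 1 gives $Q(Y)=\sum_b s_b(m_b-s_b)/(m_b-1)$. Hence

$$
\widetilde{MH}=\frac{\sum_b(t_b-s_b/2)}{\sqrt{\sum_b s_b(m_b-s_b)/\{4(m_b-1)\}}},
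$$

which is the signed root of the usual statistic.

### A.2 Proof of Main Result

Let $U_1,\ldots,U_{2n}$ be independent uniform variables on $(0,1)$, independent of $W$, and set

$$
Y_i:=\mathbf 1\{U_i\le v_i+W_i\tau_i\},\qquad Z_i:=\mathbf 1\{U_i\le v_i\}.
$$

Then $(W,Y)$ has the distribution specified in Section 2. The $Z_i$ are independent $\text{Bernoulli}(v_i)$ variables, independent of $W$. The $i$th summand in Equation 2 equals $v_i(1-v_i)-\tau_i^2$ and $\Sigma$ has unit diagonal, so

$$
\mathbb E[Q(Z)]=v^\top\Sigma v+\sum_i v_i(1-v_i)=2n\eta_n+\|\tau\|^2 .
$$

Let $D$ be the count constructed in Lemma A.1 below. Since $Q(Z)=\mathbb E[D\mid Z]$, the variables $D$ and $Q(Z)$ have the same mean, and $\operatorname{Var}[Q(Z)]\le\operatorname{Var}[D]\le3n$. Chebyshev's inequality gives

$$
\frac D{2n}\xrightarrow{p}\eta_\infty,\qquad \frac{Q(Z)}{2n}\xrightarrow{p}\eta_\infty. \tag{3}
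$$

Given $D$, the variable $W^\top Z$ is a sum of $D$ independent fair signs. For fixed $t$ we have $\cos(t/\sqrt{2n})^{2n}\to e^{-t^2/2}$, so Equation 3 and bounded convergence give

$$
\mathbb E\left[e^{\mathrm it\,W^\top Z/\sqrt{2n}}\right]=\mathbb E\left[\cos(t/\sqrt{2n})^{D}\right]\longrightarrow e^{-\eta_\infty t^2/2}.
$$

By Lévy's continuity theorem, $W^\top Z/\sqrt{2n}\xrightarrow{d}\mathcal N(0,\eta_\infty)$.

Finally, $\sum_i|\tau_i|\le\sqrt{2n}\,\|\tau\|=o(n)$ by Cauchy–Schwarz. Lemma A.2 below, with the Chebyshev and Markov inequalities, then yields

$$
\frac{W^\top Y-W^\top Z}{\sqrt{2n}}\xrightarrow{p}c,\qquad \frac{Q(Y)-Q(Z)}{2n}\xrightarrow{p}0 .
$$

Therefore $W^\top Y/\sqrt{2n}\xrightarrow{d}\mathcal N(c,\eta_\infty)$ and $Q(Y)/(2n)\xrightarrow{p}\eta_\infty>0$. Slutsky's theorem completes the proof. ∎

**Lemma A.1.** *The allocation $W$ can be generated, independently of the $U_i$, so that some nonnegative integer-valued variable $D$ has the following properties:*

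*(i) given $Z$ and $D$, the variable $W^\top Z$ is distributed as a sum of $D$ independent fair signs;*

*(ii) $\mathbb E[D\mid Z]=Q(Z)$;*

*(iii) $\operatorname{Var}[D]\le3n$.*

**Proof of Lemma A.1.** Shuffle each block uniformly, and pair its first subject with its second, its third with its fourth, and so on. Call the resulting pairs $(i_k,j_k)$, $k=1,\ldots,n$. Draw fair signs $\varepsilon_k$ and put $W_{i_k}=\varepsilon_k$ and $W_{j_k}=-\varepsilon_k$. All shuffles, signs and $U_i$ are taken to be independent. Half of each block is treated, the shuffle makes all such halves equally likely, and the blocks are independent. So $W$ has the required distribution. Define

$$
D_k:=(Z_{i_k}-Z_{j_k})^2\in\{0,1\},\qquad D:=\sum_{k=1}^nD_k .
$$

*Part (i).* We have $W^\top Z=\sum_k\varepsilon_k(Z_{i_k}-Z_{j_k})$. Given $Z$ and the shuffles, exactly $D$ of the coefficients are $\pm1$ and the rest are zero.

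*Part (ii).* By part (i) and the independence of $W$ and $Z$,

$$
\mathbb E[D\mid Z]=\mathbb E[(W^\top Z)^2\mid Z]=Z^\top\Sigma Z.
$$

*Part (iii).* Each $D_k$ has variance at most $1/4$, and indicators from different blocks are independent. Suppose that pairs $k\ne\ell$ lie in the same block, of size $m$. Write $a(\{i,j\}):=\mathbb P(Z_i\ne Z_j)$. Let $e$ and $f$ be independent, uniformly chosen two-element subsets of the block, and let $A$ be the event that they are disjoint. Each of the two elements of $e$ lies in $f$ with probability $2/m$, so $\mathbb P(A)\ge1-4/m$.

Given $A$, the subsets $(e,f)$ have the joint distribution of pairs $k$ and $\ell$. Disjoint pairs involve independent entries of $Z$, so $\mathbb E[a(e)a(f)\mid A]=\mathbb E[D_kD_\ell]$. Hence

$$
\mathbb E[D_k]\,\mathbb E[D_\ell]=\mathbb E[a(e)a(f)]\ \ge\ \mathbb P(A)\,\mathbb E[D_kD_\ell]\ \ge\ \mathbb E[D_kD_\ell]-\frac4m .
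$$

That is, $\operatorname{Cov}[D_k,D_\ell]\le4/m$. Pair $k$ shares its block with fewer than $m/2$ other pairs, so $\operatorname{Var}[D]\le n(1/4+2)\le3n$. ∎

**Lemma A.2.** *The difference $W^\top Y-W^\top Z$ has mean $\sum_i\tau_i$ and variance at most $\sum_i|\tau_i|$. Moreover, $\mathbb E|Q(Y)-Q(Z)|\le\sum_i|\tau_i|$.*

**Proof of Lemma A.2.** Given $W$, the variables $W_i(Y_i-Z_i)$ are independent, and the $i$th equals $\operatorname{sign}(\tau_i)$ with probability $|\tau_i|$ and zero otherwise. This distribution does not depend on $W$, so the same is true unconditionally. Summing the means and variances gives the first claim.

Changing one entry of a binary vector, in block $b$, alters $m_b-1$ terms of Equation 1, each by $1/(m_b-1)$ in absolute value. It therefore changes $Q$ by at most $1$. Thus $|Q(Y)-Q(Z)|\le\sum_i|Y_i-Z_i|$, and the right side has mean $\sum_i|\tau_i|$. ∎
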